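# Secrecy Systems with Late and Lost Disclosure: Optimal Key Rates for Uniform Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secrecy system of Schieler and Cuff, an adversary estimates each source symbol from the ciphertext and the disclosed past. We ask how much key is needed when disclosed symbols may arrive late or never, in a pattern unknown to the legitimate parties. We treat lossless transmission of a uniform source under expected distortion, with Hamming distortion for bits or log-loss for any finite alphabet.

When symbols are erased independently and the survivors arrive in order, we determine the whole key–distortion tradeoff, and one cipher is optimal for all delays. For a constant delay of at least two and an erasure probability in $(0,1)$, neither of the known bounds is tight at any positive rate below saturation. When delays are i.i.d., we find for every delay law the least key rate that forces maximum distortion. For bits and long i.i.d. delays with a power-law lower tail, we also find the exact exponent of the adversary's advantage over a range of small key rates. With geometric delays of mean $D$, zero advantage requires one key bit per symbol. Advantage $\varepsilon$ requires only the rate $(2+o(1))\sqrt{\ln(1/\varepsilon)/D}$, as $D\to\infty$ and $\varepsilon\to0$ with $\ln\ln(1/\varepsilon)=o(\ln D)$.

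## I. Introduction

Shannon's cipher system [1] needs as much key as the source has entropy if the ciphertext is to reveal nothing. With less key, one can still try to keep the adversary's estimate far from the source, as Yamamoto proposed [2]. Cuff [3], [4] and Schieler and Cuff [5] made this criterion robust by also showing the adversary the past of the system. They characterized the optimal tradeoff when each symbol is disclosed, possibly through noise, one step after it occurs.

For longer delays, [5, Sec. IX] gives an inner and an outer bound, which meet for a fair bit disclosed without noise. We know of no exact tradeoff in the literature for disclosure that is both delayed and noisy. In [5] the delay is also a constant known to the designer, and the code is built around it.

Leaks need not be so orderly. Some symbols never reach the adversary, others reach him late, and the legitimate parties do not know which. This paper asks what secrecy costs under such disclosure. The answer depends on whether the leaked symbols stay in order.

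### A. Reusing a key bit for too long

Consider fair bits under Hamming distortion. Suppose that each bit is disclosed after two steps with probability $1/2$ and is otherwise lost.

One pad bit can safely encrypt two consecutive source bits. A quarter of these pad bits are never exposed, and a linear code lets us pay only for the exposed ones. Key rate $3/8$ therefore forces the maximum distortion $1/2$.

Now suppose the key rate is only $7/24$. Protecting $7/9$ of the source in this way gives distortion $7/18$, which is the inner bound of [5]. We could instead use each pad bit three times, although its third use is compromised half of the time. This also costs $7/24$, and it gives the larger distortion $5/12$. The outer bound of [5] is $1/2$.

We prove that $5/12$ is optimal. More generally, the best cipher of this form is optimal among all ciphers whenever the surviving symbols arrive in order. The proof rests on a sharp entropy inequality for arbitrary random sequences. When symbols can overtake each other, repetition can be far from optimal, and we use a tree code instead.

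Sequences held constant over blocks are the standard hard instances for delayed prediction [6], and random delays have been studied in online learning [7]. Those works bound regret and have no key budget. Tools taken from other work are credited where they are used.

### B. Organization

Section II defines the model and Section III states the results. Section IV contains the achievability proofs. Sections V and VI contain the converses. The Appendix evaluates the bounds of [5].

## II. Preliminaries

Node A observes $X^n$, i.i.d. uniform on $\mathbb Z_m$ with $m\ge2$. It shares with Node B a uniform key $K$, independent of $X^n$, and sends a public message $M$ using a possibly stochastic encoder. We write $[n]=\{1,\dots,n\}$ and $X_A=(X_j)_{j\in A}$. Entropies are in bits.

**Definition 1.** A sequence of codes has *key rate* $R_0$ if $H(K)\le nR_0+o(n)$ and Node B recovers $X^n$ from $(M,K)$ with probability tending to one.

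Our ciphers have the least possible communication rate, $\log m$. Our converses allow any communication rate, since they use only Fano's inequality in the form

$$H(X^n|M)\le nR_0+o(n).\tag{1}$$

At step $i$, the adversary, Node C, sees $M$, a set $S_i\subseteq[i-1]$, and $X_{S_i}$. He chooses an action $z$ to minimize the expected payoff $\pi(X_i,z)$. The sets $S_i$ are random and independent of $(X^n,K,M)$. We consider two models.

- **Ordered disclosure.** A set $E$ contains each integer independently with probability $q\in(0,1]$, and $S_i=E\cap[i-\Delta_i]$. The lags $\Delta_i\in\{1,2,\dots\}$ are independent of $E$, and each has the law of a variable $\Delta$. The case $\Delta\equiv d$ is the model of [5, Sec. IX] with an erasure channel.
- **Independent delays.** The delays $T_j\in\{1,2,\dots,\infty\}$ are i.i.d. copies of $T$, and $S_i=\{j\ge1:j+T_j\le i\}$. We write $F(t)=\mathbb P[T\le t]$.

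When a random set appears in a conditional entropy or distribution, the set itself is also conditioned on. Let $g(Q)=\min_z\mathbb E_Q\,\pi(X,z)$.

**Definition 2.** $\Pi(R_0)$ is the supremum, over code sequences of key rate $R_0$, of

$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,g\big(P_{X_i|M,X_{S_i}}\big).$$

This is the expected-payoff criterion of [5]. Let $\pi_{\max}>0$ be the value of $g$ at the uniform distribution. We assume throughout that

$$0\le g(Q)\le\pi_{\max}\,\frac{H(Q)}{\log m}\qquad\text{for all }Q.\tag{2}$$

This holds for log-loss on any alphabet. It holds for Hamming distortion on bits because the binary entropy satisfies $h(u)\ge2\min\{u,1-u\}$.

## III. Main Results

### A. Ordered disclosure

Put $r=1-q$, with the convention $0^0=1$. Let $\psi_d$ be the linear interpolation of the points

$$\rho_L=\frac{1-r^L}{L},\qquad\psi_d(\rho_L)=\frac1L\sum_{j=1}^Lr^{(j-d)^+},\qquad L=1,2,\dots,\tag{3}$$

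extended by $\psi_d(0)=0$ and by $\psi_d=1$ beyond $\rho_1=q$. This function is continuous and nondecreasing, and $\psi_d(\rho)=1$ exactly when $\rho\ge\rho_d$.

**Theorem 1.** *For a uniform source, a payoff satisfying (2), and ordered disclosure,*

$$\Pi(R_0)=\pi_{\max}\;\mathbb E\,\psi_\Delta\!\left(\frac{R_0}{\log m}\right).$$

*For given $m$, $q$ and $R_0$, one sequence of ciphers attains this value for every law of $\Delta$ and every such payoff.*

The converse follows from an inequality that needs no assumption on the source.

**Theorem 2.** *Let $M,X_1,\dots,X_n$ be discrete random variables, jointly independent of $E$, and let $c>0$. If $\sum_iH(X_i|M)\le nc$ and $H(X_{E\cap[n]}|M)\le nc\rho$, then for every $d\ge1$,*

$$\frac1n\sum_{i=1}^nH\big(X_i\,\big|\,M,X_{E\cap[i-d]}\big)\le c\,\psi_d(\rho).$$

Equality holds at $\rho=\rho_L$ when independent symbols of entropy $c$ are each repeated $L$ times. Under the two constraints, these sequences are thus the hardest to predict at every horizon simultaneously.

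For $\Delta\equiv d$ and $\rho=R_0/\log m$, the inner and outer bounds of [5, Thms. 5 and 6] give

$$\min\{1,\rho/\rho_d\}\le\Pi/\pi_{\max}\le\min\{1,d\rho/q\}.\tag{4}$$

The Appendix verifies (4) and the following comparison.

**Corollary 1.** *If $d\ge2$ and $0<q<1$, both inequalities in (4) are strict for all $0<\rho<\rho_d$.*

### B. Independent delays

The cost of maximum distortion depends on only two features of the delay law.

**Theorem 3.** *Consider a uniform source, a payoff satisfying (2), and independent delays with $q=\mathbb P[T<\infty]>0$. Let $d$ be the least value that $T$ takes with positive probability. Then $\Pi(R_0)=\pi_{\max}$ if and only if*

$$R_0\ge\frac{1-(1-q)^d}{d}\,\log m.$$

Geometric delays therefore require the rate of a one-time pad, however large their mean. The next theorem shows how much is saved by tolerating a small advantage. For bits under Hamming distortion, define the *advantage* $\varepsilon(R_0)=\frac12-\Pi(R_0)$.

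**Theorem 4.** *Consider fair bits, Hamming distortion, and independent delays $T=\lceil DT_0\rceil$. Here $T_0>0$ has a fixed law with $\mathbb P[T_0\le u]\sim u^\alpha$ as $u\downarrow0$, for some $\alpha>0$. Let $D\to\infty$, and let $R_0$ vary so that $z=DR_0^{1+1/\alpha}$ satisfies $z\to\infty$ and $\ln z=o(\ln D)$. Then*

$$\varepsilon(R_0)=e^{-(C_\alpha+o(1))z},\qquad C_\alpha=\frac{\alpha^2}{\alpha+1}\big(1-2^{-1/\alpha}\big).$$

An exponential $T_0$ gives geometric delays, with $\alpha=1$ and $C_1=1/4$. Since $\varepsilon(\cdot)$ is monotone, the theorem can be inverted.

**Corollary 2.** *For fair bits, Hamming distortion, and $\mathbb P[T>t]=e^{-t/D}$, the least key rate with advantage at most $\varepsilon$ is*

$$(2+o(1))\sqrt{\frac{\ln(1/\varepsilon)}{D}}$$

*as $D\to\infty$ and $\varepsilon\to0$ with $\ln\ln(1/\varepsilon)=o(\ln D)$.*

## IV. Achievability Proofs

Both ciphers add to the source a pad that is a linear function of $K$. Since the source is uniform, $M$ is independent of $K$. Given $M$, learning $X_j$ is the same as learning the $j$th pad symbol.

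### A. Repeated pads: Theorems 1 and 3

Let $\rho=R_0/\log m$. The case $\rho=0$ is trivial, and key in excess of $\rho=q$ can be discarded. We may therefore write

$$\rho=\lambda\rho_L+(1-\lambda)\rho_{L+1},\qquad0\le\lambda\le1.\tag{5}$$

Split $[n]$ into intervals. Those of length $L$ cover $\lambda n+O(1)$ positions, and the rest have length $L+1$, apart from at most one shorter interval.

Let $K$ be uniform on $\mathbb Z_m^k$, where $k=\lceil n\rho+n^{2/3}\rceil$. For each interval $I$, draw an independent uniform vector $v_I\in\mathbb Z_m^k$, and send

$$M_i=X_i+\langle v_I,K\rangle,\qquad i\in I.$$

This combines the repetition used in [5] with linear coding against a partial observer, in the spirit of [8].

Call $i$ *good* if the vectors of the intervals that meet $E\cup\{i\}$ are linearly independent modulo every prime dividing $m$. The map from $K$ to the pads of those intervals is then onto, so these pads are independent and uniform.

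The number of intervals meeting $E$ has mean $n\rho+O(1)$ and variance at most $n$. Also, $s$ uniform vectors are dependent modulo a prime $p$ with probability at most $p^{s-k}$. Hence each $i$ is good with probability $1-o(1)$, uniformly in $i$. Fix vectors for which the expected fraction of good indices is $1-o(1)$. This choice involves neither the delay nor the payoff.

If $i$ is good and $S_i$ misses its interval, the adversary's posterior for $X_i$ is uniform. For the $j$th position of an interval and $\Delta_i=d$, the set $S_i$ misses the interval with probability $r^{(j-d)^+}$. Averaging and using $g\ge0$ gives payoff at least $\pi_{\max}\mathbb E\,\psi_\Delta(\rho)-o(1)$.

For Theorem 3, take $E=\{j:T_j<\infty\}$. Then $S_i\subseteq E\cap[i-d]$, so the same cipher attains $\pi_{\max}$ at $\rho=\rho_d$. ∎

### B. A tree code: Theorem 4

Define

$$f(\lambda)=\max_{0\le u\le\ln2}\{u-\lambda(e^u-1)\}=\begin{cases}\ln2-\lambda,&0\le\lambda\le\frac12,\\\lambda-1-\ln\lambda,&\frac12\le\lambda\le1,\\0,&\lambda\ge1,\end{cases}$$

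and let $\Lambda(p)=p\sum_{t\ge1}f(F(t)/p)$.

**Lemma 1.** *For fair bits and independent delays, if $0<R_0\le F(t_0)$ for some $t_0$, then $\varepsilon(R_0)\le e^{-\Lambda(R_0)}$.*

*Proof.* We use a random linear tree code, as introduced for channel coding by Elias [9]. Let $k_i=\lfloor iR_0\rfloor$, and let $K$ consist of $k_n$ bits. Draw independent vectors $v_i$, uniform on the first $k_i$ coordinates and zero elsewhere. Send $M_i=X_i\oplus\langle v_i,K\rangle$.

The advantage at step $i$ is $\frac12$ if $v_i$ lies in the span of $\{v_j:j\in S_i\}$, and zero otherwise. If this span has dimension $N_i$, the expected advantage is $\frac12\mathbb E\,2^{N_i-k_i}$.

Fix $i>t_0$. Put $\xi_t=\mathbf 1\{i-t\in S_i\}$ and $Z_t=\sum_{s=1}^t(\xi_s-R_0)$. The vectors with index below $i-t$ span at most $k_{i-t-1}$ dimensions, so

$$N_i-k_i\le1+\min_{0\le t\le t_0}Z_t.\tag{6}$$

Let $u_t$ attain the maximum defining $f(F(t)/R_0)$, and let $u_0=\ln2$. This sequence is nonincreasing and vanishes from $t_0$ on. We have

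$$\tfrac12\mathbb E\,2^{N_i-k_i}\overset{(a)}\le\mathbb E\exp\sum_{t=0}^{t_0}(u_t-u_{t+1})Z_t=\mathbb E\exp\sum_{t=1}^{t_0}u_t(\xi_t-R_0)\overset{(b)}\le e^{-\Lambda(R_0)}.$$

Step (a) uses (6), since the weights $u_t-u_{t+1}$ are nonnegative and sum to $\ln2$. Step (b) uses the independence of the $\xi_t$ and $\mathbb Ee^{u\xi_t}\le e^{F(t)(e^u-1)}$. Average over $i$ and fix vectors that do at least as well as the mean. ∎

In the setting of Theorem 4, let $p$ be a fixed positive multiple of $R_0$. Only lags $t\le D(2p)^{1/\alpha}=o(D)$ contribute to $\Lambda(p)$, and on these lags $F(t)\sim(t/D)^\alpha$ uniformly. Since $Dp^{1/\alpha}\to\infty$, a Riemann sum gives

$$\frac{\Lambda(p)}{Dp^{1+1/\alpha}}\to\int_0^1f(x^\alpha)\,dx=\int_0^1\lambda^{1/\alpha}\min\{1,\lambda^{-1}-1\}\,d\lambda=C_\alpha.\tag{7}$$

Lemma 1 and (7) prove the upper bound on the advantage in Theorem 4.

### C. Discussion: the role of order

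Under geometric delays, consider repeating each pad bit over an interval of length about $1/R_0$. The $j$th symbol is betrayed by an earlier symbol of its interval with probability about $j^2/(2D)$. The advantage is then of order $1/z$, whereas the tree code achieves $e^{-(1/4+o(1))z}$. Repetition is broken by a single early arrival, while the tree code is likely to fail only after many.

## V. Converse Proofs for Theorems 1–3

### A. Proof of Theorem 2

Rescale entropy so that $c=1$, and let $X_j$ be constant for $j\notin[n]$. Write $\mathcal G_j$ for the observation consisting of $M$ and $X_{E\cap(-\infty,j)}$. Define

$$h_d=\frac1n\sum_iH(X_i|\mathcal G_{i-d+1}),\qquad a_k=\frac1n\sum_jI(X_j;X_{j+k}|\mathcal G_j),$$

with sums over all integers. We must bound $h_d$.

The event $j\in E$ has probability $q$ and is independent of everything else. The chain rule therefore gives

$$qa_0=\frac1nH(X_E|M),\qquad h_d=a_0+q\sum_{k=1}^{d-1}a_k.\tag{8}$$

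Telescoping under random erasures in this way also underlies [10]. Letting $d\to\infty$ in (8) yields

$$a_0+q\sum_{k\ge1}a_k=\frac1n\sum_iH(X_i|M)\le1.\tag{9}$$

Since $0\le a_k\le a_0$, we also have

$$h_d\le\Big(d-1+\frac1q\Big)\frac1nH(X_E|M).\tag{10}$$

As $\psi_d$ is nondecreasing, we may assume $\rho=qa_0\le q$. The bounds (10) and $h_d\le1$ settle the cases $\rho=0$, $d=1$ and $q=1$. Assume from now on that $\rho>0$, $d\ge2$ and $0<r<1$.

*Step 1: A weighted subadditivity.* Put

$$b_k=a_0-a_k=\frac1n\sum_jH(X_j|X_{j+k},\mathcal G_j).$$

For $s,t\ge1$,

$$\begin{aligned}H(X_j|X_{j+s+t},\mathcal G_j)&\overset{(a)}\le H(X_j|X_{j+s},\mathcal G_j)+H(X_{j+s}|X_{j+s+t},\mathcal G_j)\\&\overset{(b)}\le H(X_j|X_{j+s},\mathcal G_j)+r^{-s}H(X_{j+s}|X_{j+s+t},\mathcal G_{j+s}).\end{aligned}$$

Step (a) is the triangle inequality for conditional entropy. For (b), the indices $j,\dots,j+s-1$ are all erased with probability $r^s$, and on this event $\mathcal G_{j+s}$ reveals the same symbols as $\mathcal G_j$. Summing over $j$ gives

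$$b_{s+t}\le b_s+r^{-s}b_t.\tag{11}$$

The numbers $w_k=r^{-k}-1$ satisfy (11) with equality.

*Step 2: Short lags control long lags.* Fix $N\ge2$. Multiply (11) by $w_t$ and sum over $s+t=N$. This gives

$$b_N\sum_{k=1}^{N-1}w_k\le\sum_{k=1}^{N-1}b_k\big(w_{N-k}+r^{-(N-k)}w_k\big)=w_N\sum_{k=1}^{N-1}b_k.$$

By induction on $N$, for any constant $\kappa$,

$$\sum_{k=1}^{d-1}b_k\le\kappa\sum_{k=1}^{d-1}w_k\quad\Longrightarrow\quad b_N\le\kappa w_N\ \text{ for all }N\ge d.\tag{12}$$

*Step 3: Comparison with repetition.* Choose $L$ and $\lambda$ as in (5), and put $y=\lambda/L$ and $y'=(1-\lambda)/(L+1)$. Define

$$a_k^*=\frac{y\big(1-r^{(L-k)^+}\big)+y'\big(1-r^{(L+1-k)^+}\big)}{q},\qquad\kappa=\frac{yr^L+y'r^{L+1}}q.$$

Then $a_0^*=a_0$. The numbers $1-r^{L-k}$ and $1-r^{L+1-k}$ never have opposite signs, so

$$a_k^*=(a_0-\kappa w_k)^+.$$

Raising $k$ by one increases $\sum_{j=1}^Lr^{(j-k)^+}$ by $1-r^{(L-k)^+}$. With (3), this shows that

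$$a_0+q\sum_{k=1}^{d-1}a_k^*=\psi_d(\rho),\qquad a_0+q\sum_{k\ge1}a_k^*=1.\tag{13}$$

Suppose that $h_d>\psi_d(\rho)$. By (8) and (13),

$$\sum_{k=1}^{d-1}a_k>\sum_{k=1}^{d-1}a_k^*\ge\sum_{k=1}^{d-1}(a_0-\kappa w_k).$$

Thus the hypothesis of (12) holds. Since $a_N\ge0$, its conclusion gives $a_N\ge a_N^*$ for every $N\ge d$. Therefore $a_0+q\sum_{k\ge1}a_k>1$, contradicting (9). ∎

### B. Converse to Theorem 1

By (1), Theorem 2 applies with $c=\log m$ and $\rho=R_0/\log m+o(1)$. By (2), the payoff at lag $d$ is at most $\pi_{\max}\psi_d(\rho)$. Average over the law of $\Delta$ and apply dominated convergence. ∎

### C. Converse to Theorem 3

Suppose $\rho=R_0/\log m<(1-(1-q)^d)/d$. Choose $q'\in(0,q)$ for which this strict inequality still holds, and let $E'$ contain each integer independently with probability $q'$. For a set $A$, define

$$\ell_i(A)=1-\frac{H(X_i|M,X_A)}{\log m}.$$

This is nonnegative and increasing in $A$. By (1) and Theorem 2, there is a $\delta>0$, independent of the code, such that

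$$\frac1n\sum_i\mathbb E\,\ell_i(E'\cap[i-d])\ge\delta-o(1).$$

Choose $t_0\ge d$ with $F(t_0)\ge q'$. With probability at least $\eta=\prod_{t=d}^{t_0}F(t)>0$, all source symbols at lags $d,\dots,t_0$ have arrived by step $i$. Each older symbol has independently arrived with probability at least $q'$. Conditionally on this event, $S_i$ can be coupled to contain $E'\cap[i-d]$.

Hence $\mathbb E\,\ell_i(S_i)\ge\eta\,\mathbb E\,\ell_i(E'\cap[i-d])$. By (2), $\Pi(R_0)\le(1-\eta\delta)\pi_{\max}$. ∎

## VI. Converse Proof for Theorem 4

An adversary who saw the past at a density slightly above $R_0$ would have a constant advantage. The real adversary can imitate this observation with small probability, partly through lucky arrivals and partly by guessing. That alone gives no advantage, because wrong guesses may cancel right ones. We therefore apply the imitation to a nonnegative statistic, and then expand the statistic into correlations that he can use.

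The change of measure is the usual one from sphere-packing bounds [11]. The expansion adapts the moment method for limited independence [12].

### A. Parameters

Fix $\delta\in(0,\frac14)$. Asymptotic notation refers to $D\to\infty$ with $\alpha$ and $\delta$ fixed. For each $D$, take any code sequence of key rate $R_0$ and let $n$ be sufficiently large. Put

$$p=\frac{R_0}{1-3\delta},\qquad z'=Dp^{1+1/\alpha},\qquad\omega=\min\{\sqrt z,\sqrt{\ln z\,\ln D}\},$$

$$J=\lceil e^\omega\rceil,\qquad k=\Big\lceil\frac{8C_\alpha z'}{\delta\omega}\Big\rceil.$$

The assumptions on $z$ imply

$$\ln J=o(z),\qquad k\ln z=o(z),\qquad kJ=D^{o(1)},\qquad J^{-\delta k/4}\le e^{-2C_\alpha z'}.\tag{14}$$

Let $\ell$ be the largest multiple of $4kJ$ not exceeding $\delta/R_0$. Since $1/R_0=D^{\alpha/(\alpha+1)-o(1)}$, we have $\ell\sim\delta/R_0$.

Write $\sigma_i=(-1)^{X_i}$, and for a fixed set $A$ let

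$$\beta(i,A)=\mathbb E\big|\mathbb E[\sigma_i|M,X_A]\big|.$$

This is increasing in $A$ and is at least $1-H(X_i|M,X_A)$. The advantage at step $i$ is $\frac12\mathbb E\,\beta(i,S_i)$.

Let $\tau$ be uniform on $\{0,\dots,n-\ell\}$, and let $A$ contain each element of $[\tau]$ independently with probability $p$. Both are independent of the system and the delays. We have $(\ell+1/p)R_0\le1-2\delta$. Thus (1) and (10), with $q=p$, give

$$\mathbb E\,\beta(\tau+d,A)\ge\delta,\qquad1\le d\le\ell.\tag{15}$$

Let $s_i=s_i(M,A,X_A)\in\{-1,1\}$ be the sign of $\mathbb E[\sigma_i|M,X_A]$. Define it arbitrarily at ties and at impossible observations.

### B. Imitating the observation

Using $S_{\tau+1}$, $X_{S_{\tau+1}}$ and independent coins, construct a set $\hat A\subseteq[\tau]$ with values $\hat X_{\hat A}$. Treat each $j\le\tau$ independently, writing $F_j=F(\tau+1-j)$.

- If $j\in S_{\tau+1}$, include it with its true value with probability $\min\{1,p/F_j\}$.
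- If $j\notin S_{\tau+1}$ and $F_j<p/2$, include it with probability $(p-2F_j)/(1-F_j)$, using a fair coin as its value.
- Otherwise omit it.

Let $u_j$ be the probability that $j$ is included with the right value, and $v_j$ the probability that it is omitted. Then

$$(u_j,v_j)=\begin{cases}(p/2,\ 1-p+F_j),&F_j<p/2,\\(F_j,\ 1-F_j),&p/2\le F_j<p,\\(p,\ 1-p),&F_j\ge p.\end{cases}$$

These probabilities do not depend on $(M,X^n)$. So, given $(\tau,M,X^n)$, for every $a\subseteq[\tau]$,

$$\mathbb P[\hat A=a,\ \hat X_a=X_a]=e^{-G(a)}\,\mathbb P[A=a],\tag{16}$$

where

$$G(a)=\sum_{j\in a}\ln\frac p{u_j}+\sum_{j\in[\tau]\setminus a}\ln\frac{1-p}{v_j}.$$

Given $\tau$, the variable $G(A)$ is a sum of independent terms, of which $O(z'/p)$ are not identically zero. Each of these has mean $pf(F_j/p)+O(p^2)$ and variance $O(p)$. Hence $G(A)$ has mean at most $\Lambda(p)+o(z')$ and variance $O(z')$. By (7) and Chebyshev's inequality,

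$$\mathbb P[G(A)>G_0]\le\delta/8\quad\text{for some }G_0=(C_\alpha+o(1))z'.\tag{17}$$

### C. A nonnegative statistic

Divide $(\tau,\tau+\ell]$ into $2k$ equal intervals, and call the even-numbered ones *groups*. Divide each group into $2J$ equal intervals, and call the even-numbered ones *cells*. There are $k$ groups, each with $J$ cells of length $\nu=\ell/(4kJ)$.

Choose one uniformly random *probe* from each cell, independently. For $\gamma\in[k]$, let

$$Y_\gamma=\frac1J\sum_{\text{probes }i\text{ in group }\gamma}\sigma_is_i.$$

By (15), $\mathbb EY_\gamma\ge\delta$. Since $Y_\gamma\le1$, it follows that $\mathbb P[Y_\gamma\ge\delta/2]\ge\delta/2$. By the same reasoning, with probability at least $\delta/4$, at least $\delta k/4$ of the groups have $Y_\gamma\ge\delta/2$.

Combine this with (17) and the pigeonhole principle. There is a fixed $\Gamma\subseteq[k]$ with $|\Gamma|\ge\delta k/4$ such that

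$$\mathbb P\big[G(A)\le G_0,\ Y_\gamma\ge\delta/2\text{ for all }\gamma\in\Gamma\big]\ge2^{-k}\delta/8.$$

Define $\hat Y_\gamma$ like $Y_\gamma$, with $\hat s_i=s_i(M,\hat A,\hat X_{\hat A})$ in place of $s_i$. In the next expectation, discard the outcomes with a wrong guess and apply (16):

$$\mathbb E\prod_{\gamma\in\Gamma}\hat Y_\gamma^2\ \ge\ B:=e^{-G_0}\,2^{-k}\,\frac\delta8\Big(\frac\delta2\Big)^{2k}=e^{-(C_\alpha+o(1))z'}.\tag{18}$$

### D. From the statistic to an advantage

To expand the product in (18), choose two cells independently and uniformly in each group of $\Gamma$. A group whose two cells coincide contributes the factor $1$. Let $O$ be the set of probes in the chosen cells of the remaining groups. The left side of (18) equals $\mathbb E\prod_{j\in O}\sigma_j\hat s_j$.

By (14), $\mathbb P[O=\emptyset]=J^{-|\Gamma|}\le B/2$ for large $D$.

Now fix $\tau$ and a possible nonempty value $o$ of $O$. Put $i=\max o$ and $o'=o\setminus\{i\}$. Every factor other than $\sigma_i$ is determined by $M$, the symbols indexed by $S_{\tau+1}\cup o'$, and randomness independent of $(M,X^n)$. Therefore

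$$\mathbb E\prod_{j\in o}\sigma_j\hat s_j\le\mathbb E\,\beta(i,S_{\tau+1}\cup o').\tag{19}$$

We compare the probability of $o$ with the probability that exactly the symbols in $o'$ arrive early. On one side,

$$\mathbb P[O=o]\le\Big(\frac2{(J\nu)^2}\Big)^{|o|/2}\le\Big(\frac{8k}\ell\Big)^{|o|}.$$

On the other side, the gaps between cells and groups keep $o'$ away from $i$. One element of $o'$ shares a group with $i$ and is at distance at least $\nu$. All others are at distance at least $J\nu$. Set

$$\mu=\frac\ell2\Big(\frac{J\nu}D\Big)^\alpha\sim\frac{\delta^{\alpha+1}}{2(4kz)^\alpha}.$$

For large $D$ we have $\mu\le1$, $F(J\nu)\ge\mu/\ell$, $F(\nu)\ge J^{-\alpha}\mu/\ell$ and $\ell F(\ell)\le\frac12$. Hence

$$\mathbb P[S_i\cap(\tau,i)=o']\ge\tfrac12J^{-\alpha}(\mu/\ell)^{|o|-1}.$$

Since $|o|\le2k$, the two estimates give

$$\mathbb P[O=o]\le\frac C\ell\,\mathbb P[S_i\cap(\tau,i)=o'],\qquad C=2J^\alpha\Big(\frac{8k}\mu\Big)^{2k}.\tag{20}$$

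By (14), $C=e^{o(z)}$. We can now write

$$\begin{aligned}\frac B2&\overset{(a)}\le\frac C\ell\,\mathbb E\sum_{i=\tau+1}^{\tau+\ell}\beta\big(i,\,S_{\tau+1}\cup(S_i\cap(\tau,i))\big)\\&\overset{(b)}\le\frac C{n-\ell+1}\sum_{i=1}^n\mathbb E\,\beta(i,S_i).\end{aligned}$$

Step (a) combines (18)–(20) with the independence of $S_{\tau+1}$ and $S_i\cap(\tau,i)$ given $\tau$. Step (b) uses $S_{\tau+1}\subseteq S_i$, and the fact that each $i$ is counted for at most $\ell$ values of $\tau$.

The numbers $B$ and $C$ do not depend on the code. Letting $n\to\infty$ gives

$$\varepsilon(R_0)\ge\frac B{4C}=\exp\Big\{-\big(C_\alpha(1-3\delta)^{-1-1/\alpha}+o(1)\big)z\Big\}.$$

Since $\delta$ can be arbitrarily small, this completes the proof of Theorem 4. ∎

## VII. Conclusion

For uniform sources and payoffs satisfying (2), ordered disclosure has an explicit tradeoff. The optimal number of times to reuse a pad is set by the key rate and the erasure probability, and does not depend on the delay.

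With independent delays, the shortest possible delay and the probability of eventual disclosure determine the cost of maximum distortion. For bits in the range of Theorem 4, the lower tail of the delay law determines the cost of a small advantage, and random linear tree codes have the optimal exponent among all ciphers.

We have not determined the whole tradeoff for a general law of independent delays. Nonuniform sources and disclosure noise other than erasures also lie outside these results.

## Appendix: Proof of (4) and Corollary 1

Let $W$ be the output of the erasure channel with input $X$. For lossless transmission, the inner bound [5, Thm. 5] consists of the pairs satisfying

$$R_0\ge\frac1dI(X^d;W^d|U),\qquad\Pi\le\frac1d\sum_{j=1}^d\mathbb E\,g(P_{X_j|U})$$

for some $U$ with $U-X^d-W^d$. Keeping one uniformly chosen element of $E\cap[d]$, when this set is nonempty, shows that

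$$I(X^d;W^d|U)=H(X_{E\cap[d]}|U)\ge\rho_d\sum_{j=1}^dH(X_j|U).$$

By (2), the inner bound gives at most the left side of (4). That value is attained by time-sharing between $U=X^d$ and $U=(X_j-X_1)_{j\le d}$.

The outer bound [5, Thm. 6] requires $dR_0\ge I(X;W|U)=qH(X|U)$ and $\Pi\le\mathbb E\,g(P_{X|U})$. By (2), it gives at most the right side of (4), with equality from time-sharing between $U=X$ and constant $U$.

Now let $d\ge2$ and $0<q<1$. For $L\ge d$,

$$\frac{\psi_d(\rho_L)}{\rho_L}=\frac{d-1+(1-r^{L-d+1})/q}{1-r^L}.$$

This is a fractional linear function of $r^L$, and so is monotone in $L$. It equals $1/\rho_d$ at $L=d$ and tends to $d-1+1/q$. The limit is the larger of the two, because

$$\Big(d-1+\frac1q\Big)(1-r^d)=d+\sum_{i=1}^{d-1}(r^i-r^d)>d.$$

Also $d-1+1/q<d/q$. Linear interpolation now gives $\rho/\rho_d<\psi_d(\rho)<\min\{1,d\rho/q\}$ for $0<\rho<\rho_d$. ∎
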